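# A Random-contraction Learning Algorithm for Separable Convex Bandits with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly picks a point of a $d$-dimensional convex set $K\subset\mathbb R^m$ and pays the sum of $m$ unknown convex functions, one for each coordinate. The functions may be chosen by an adaptive adversary and need not be smooth or Lipschitz. Only a noisy value of their sum is revealed. We give an algorithm whose regret over $T$ rounds is $\widetilde O(\sqrt{mdT})$ with high probability, whatever the shape of $K$. For large $T$, the minimax regret is therefore $\widetilde\Theta(d\sqrt T)$ on every convex body and on the simplex, where the problem is known as blind resource allocation. The best previous upper bound was $\widetilde O(d^{3/2}\sqrt T)$, and the new rate is unattainable without separability. A variant runs in polynomial time on the simplex and on sets defined by a fixed number of separable constraints.

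## 1. Introduction

Many decisions consist of dividing limited resources among activities with diminishing returns. An advertiser splits a daily budget across campaigns, a data center spreads load across servers, and a network operator routes flow across congested links. In each case the cost is *separable*: it is a sum of convex functions of one variable each. The variables are nevertheless tied together by a budget or by flow conservation. Often the cost functions are unknown, they change over time, and only the overall outcome can be measured.

This is a special case of bandit convex optimization. For general convex losses in dimension $d$, the best regret bound is $\widetilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026; He and Zhang, 2026). Rajaraman and Han (2026) prove a lower bound of $\Omega(d^{4/3}\sqrt T)$, so general convex losses are strictly harder than linear ones, whose worst-case rate is $d\sqrt T$. For separable losses, as far as we know, the rate has only been located between $d\sqrt T$ and $d^{3/2}\sqrt T$. This is so even for a single fixed loss on the simplex.

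The obstacle is the coupling. On a box, the coordinates can be randomized independently, and each sees the losses of the others as an offset plus noise. On a general convex set, moving one coordinate forces others to move, and their contributions may be impossible to tell apart.

We close the gap with an algorithm that never tries to tell them apart.

### 1.1. Contributions and Insights

Our first contribution is the minimax rate. On any compact convex set $K\subset\mathbb R^m$ of dimension $d$, we obtain regret $\widetilde O(\sqrt{mdT})$ with high probability. The adversary may be adaptive, and the noise needs only a bounded variance. When $m=O(d)$, a lower bound for a fixed loss with Gaussian noise matches this up to logarithms. On the simplex the match holds at every horizon. The result also covers sums of $m$ convex ridge functions with known directions, where it improves on the general bound whenever $m\ll d^2$.

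Our second contribution is computational. On the simplex, and on sets defined by a fixed number of separable convex constraints, we attain the optimal rate in polynomial time. This guarantee is in expectation and against an oblivious adversary. Our algorithm for arbitrary sets takes exponential time.

Two observations explain the results.

- **One random number smooths all the coordinates.** The learner samples a point and contracts it toward the mean of the sampling distribution by a random factor. This respects every convex constraint and costs only a constant factor in regret. For a suitable law of the factor, the averaged loss is within $1/T$ of a known linear space of dimension $O(m\log^2(mT))$.
- **The individual losses need not be identifiable.** At accuracy $1/T$, a single least-squares estimator can be applied to the whole sum, however strongly the coordinates are correlated. The constraints then affect the regret only through the number of points needed to cover $K$.

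### 1.2. Literature Review

Bandit convex optimization was studied by Flaxman et al. (2005) and is surveyed by Lattimore (2026). Regret of order $\sqrt T$ was established by Agarwal et al. (2013) for a fixed loss and by Bubeck et al. (2015) for adversarial losses in one dimension. Later work reduced the dependence on $d$ (Bubeck et al., 2021; Lattimore, 2020; Fokkema et al., 2024), down to the bound $\widetilde O(d^{3/2}\sqrt T)$ quoted above. He and Zhang (2026) also report a nearly matching lower bound against adaptive adversaries, due to mt0-svg (2026). The rate $\widetilde O(d\sqrt T)$ is known for linear losses (Bubeck et al., 2012), for smooth and strongly convex losses with an interior optimum (Ito, 2020), and for ridge losses that share one unknown direction (Lattimore, 2021). None of these classes contains the separable losses.

A second line of work concerns resource allocation. Achddou et al. (2024) formulate blind resource allocation, which is our problem on the simplex with a fixed loss. They prove regret of order $T^{2/3}$ for direct search, assuming smoothness, strong convexity and an interior optimum. Fontaine et al. (2020) assume that noisy derivatives of the individual returns are observed. Lattimore et al. (2014) and Bachoc et al. (2025) assume that the success of each task is observed. Additive structure has also been studied under a Gaussian process prior (Kandasamy et al., 2015) and under higher-order smoothness (Akhavan and Tsybakov, 2025). We use only convexity, boundedness and aggregate feedback.

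In technique, the closest work is the one-dimensional algorithm of Bubeck et al. (2021). It plays a uniform point on the segment between a sample and the mean, and our Lemma 2 is their argument. Our new step is Lemma 3, which shows that a different law on this segment turns a separable problem in any dimension into a small linear bandit. Its proof uses repeated averaging, a classical smoothing device (Hörmander, 1983, Section 1.3). The linear estimator is that of Dani et al. (2007), and the leverage bonus comes from Bartlett et al. (2008) and Zimmert and Lattimore (2022). Replacing the exponential by a polynomial follows Cesa-Bianchi et al. (2007) and Catoni (2012). The lower bound adapts the construction of Shamir (2013).

## 2. Problem Formulation

The learner knows a horizon $T\ge2$ and a compact convex set $K\subset\mathbb R^m$ whose affine hull has dimension $d\ge1$. Let $I_i$ be the projection of $K$ on coordinate $i$. In round $t$, the adversary chooses a loss $f_t$, possibly depending on all earlier rounds. The learner then draws $X_t\in K$ and observes
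$$Z_t=f_t(X_t)+\xi_t .$$
We write $\mathsf E_t$ for expectation given the earlier rounds and the adversary's choices in round $t$.

**Assumption 1.** For every $t$:

1. $f_t(x)=\sum_{i=1}^m f_{t,i}(x_i)$, where each $f_{t,i}:I_i\to\mathbb R$ is convex.
2. $0\le f_t\le1$ on $K$.
3. Given everything that precedes it, including the learner's draws in round $t$, the noise $\xi_t$ has mean zero and variance at most one.

**Remark 1.** No bound on the individual terms is assumed. The model includes losses $\sum_{i=1}^m f_{t,i}(\langle v_i,x\rangle)$ on a convex body $\mathcal X\subset\mathbb R^d$ with known vectors $v_i$. To see this, take $K$ to be the image of $\mathcal X$ under $x\mapsto(\langle v_i,x\rangle)_{i\le m}$.

### 2.1. The Benchmark

The regret is
$$R_T=\sum_{t=1}^Tf_t(X_t)-\inf_{x\in K}\sum_{t=1}^Tf_t(x).$$
It suffices to compete with finitely many points. Call a finite set $\mathcal N\subset K$ a *cover* if it meets $(1-1/T)x+K/T$ for every $x\in K$. A point $y$ in this intersection satisfies $f(y)\le f(x)+1/T$ for every convex $f:K\to[0,1]$. Restricting the comparator to $\mathcal N$ therefore changes $R_T$ by at most one.

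**Lemma 1.** *$K$ has a cover with at most $(3dT)^d$ points.*

We will in fact treat a more general benchmark. There are $N$ experts, and at the start of round $t$ expert $j$ announces a point $a_t(j)\in K$, chosen by the adversary. The learner competes with the best expert. Constant experts indexed by a cover recover $R_T$.

We also fix a normalization. We assume that $K\subset[0,1]^m$ and that the learner knows an *anchor* $c\in K$ with *margin* $\rho>0$, meaning that $[c_i-\rho,c_i+\rho]\subset I_i$ for all $i$. This can always be arranged with $\rho=1/(2m)$. Delete the constant coordinates, rescale the others so that $I_i=[0,1]$, and let $c$ be the average of $2m$ points of $K$ that attain the endpoints of the intervals. We write
$$K'=(1-1/T)K+c/T .$$

### 2.2. The Target Regret

Let $R^*_T(K)$ be the minimax expected regret under Assumption 1. Let $\kappa$ be the ratio of the diameter of $K$ to its inradius within its affine hull, and let $\Delta_m=\{x\ge0:\sum_ix_i=1\}$.

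**Proposition 1.** *The following bounds hold even for a fixed loss and independent standard Gaussian noise.*

1. *For every $K$ and every $T\ge d^2\kappa^4/64$, we have $R_T^*(K)\ge d\sqrt T/32$.*
2. *For every $m\ge2$ and every $T$, we have $R^*_T(\Delta_m)\ge\min\{T,m\sqrt T\}/96$.*

The goal is thus to reach $d\sqrt T$, up to logarithms, when $m=O(d)$.

## 3. The Random-contraction Learning Algorithm

### 3.1. The Intuition

It is tempting to approximate each $f_{t,i}$ by a piecewise linear function and run a linear bandit algorithm. However, the approximation error is paid in every round, and least squares can amplify it by the square root of the number of features (Lattimore et al., 2020). A grid fine enough to make this harmless has a number of knots that is polynomial in $T$, which spoils the rate.

We approximate a surrogate instead. If $\mu$ is the mean of the current sampling distribution, we attach to a point $y$ the loss of the random action $\mu+U(y-\mu)$. In the variable $\log|y_i-\mu_i|$, multiplication by $U$ is a translation. Averaging over $U$ is therefore a convolution, in all coordinates at once. If $\log U$ has a sufficiently smooth density, each term of the surrogate is approximated to high accuracy by a few polynomial pieces of low degree.

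The surrogate need not be close to the true loss. Convexity ensures that it still retains a constant fraction of any comparator's advantage.

### 3.2. Description of the Algorithm

Fix integers $n,B\ge1$. The contraction factor is
$$U=\exp\big(-(V_1+\dots+V_n)\big),\qquad V_1,\dots,V_n\ \text{independent and uniform on }[0,1/n]. \tag{1}$$
Thus $U\in(0,1]$, and $\bar u:=\mathsf E[U]\ge e^{-1/2}>1/2$ by Jensen's inequality.

Let $C_b=(-b/6,-(b-1)/6]$ for $b=1,\dots,B$. Given $\mu\in K'$, the feature vector $\phi_\mu(y)$ consists of the constant $1$, the coordinates $y_1,\dots,y_m$, and the functions
$$\mathbb I\big\{\sigma(y_i-\mu_i)>0,\ \log|y_i-\mu_i|\in C_b\big\}\,\big(\log|y_i-\mu_i|\big)^l \tag{2}$$
for $i\le m$, $\sigma\in\{-1,1\}$, $b\le B$ and $0\le l<n$. These functions are zero at $y_i=\mu_i$. There are $D=1+m+2mnB$ features, and each depends on at most one coordinate.

**Algorithm 1.** Set $W_1(j)=1$ for all $j\le N$. In round $t$:

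1. Let $y_t(j)=(1-1/T)a_t(j)+c/T$. Let $p_t$ be the probability vector proportional to $W_t$, and let $\mu_t=\sum_jp_t(j)y_t(j)$.
2. Draw $j_t\sim p_t$ and, independently, $U_t$ as in (1). Play $X_t=\mu_t+U_t(y_t(j_t)-\mu_t)$ and observe $Z_t$.
3. With $\phi_t(j)=\phi_{\mu_t}(y_t(j))$ and $+$ denoting the pseudoinverse, compute
$$S_t=\sum_jp_t(j)\phi_t(j)\phi_t(j)^\top,\qquad k_t(j,j')=\phi_t(j)^\top S_t^{+}\phi_t(j'),\qquad \hat\ell_t(j)=k_t(j,j_t)Z_t.$$
4. Set $W_{t+1}(j)=W_t(j)w_t(j)$, where
$$w_t(j)=1-\eta\hat\ell_t(j)+\eta^2\hat\ell_t(j)^2+4\eta^2k_t(j,j). \tag{3}$$

The action is a convex combination of points of $K$, so it is feasible. The weights stay positive because $1-z+z^2\ge3/4$ for all real $z$.

### 3.3. Choice of Parameters

For a failure probability $\delta\in(0,1)$, we take
$$n=\lceil\log_2(mT)\rceil,\qquad B=\lceil6\log(mT^2/\rho)\rceil,\qquad \Lambda=\log\frac{3N}{\delta},\qquad \eta=\sqrt{\frac{\Lambda}{3DT}} .$$
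Hence $D=O(m\log^2(mT/\rho))$.

## 4. Analysis

This section states the steps of the argument. The proofs are in Appendix B.

Let $f$ satisfy parts 1 and 2 of Assumption 1, let $\mu\in K'$, and define the surrogate
$$\ell(y)=\mathsf E\big[f(\mu+U(y-\mu))\big]\in[0,1]. \tag{4}$$
Regret on the surrogate controls the true regret.

**Lemma 2.** *Let $p$ be a finitely supported distribution on $K'$ with mean $\mu$, and let $\bar\ell=\sum_yp(y)\ell(y)$. Then, for every $y\in K$,*
$$\bar u\,\big(\bar\ell-f(y)\big)\le\bar\ell-\ell(y).$$

The surrogate is also almost linear in the features. This is the only step in the analysis of Algorithm 1 that uses separability.

**Lemma 3.** *There is $\theta\in\mathbb R^D$ such that $|\ell(y)-\langle\theta,\phi_\mu(y)\rangle|\le1/T$ for all $y\in K'$.*

The proof first removes an affine function from each term. These affine parts may be arbitrarily large and cancel on $K$, but the features represent them exactly. Each remainder is bounded by one. After the $n$ averages in (1), its $n$th derivative on the logarithmic scale is at most $(2n)^n$, so Taylor's formula has error at most $2^{-n}$ on each cell $C_b$.

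### 4.1. Arbitrary Constraints

Let $\ell_t(j)$ be the surrogate (4) for $f_t$ and $\mu_t$, evaluated at $y_t(j)$. Then $\bar\ell_t:=\sum_jp_t(j)\ell_t(j)$ equals $\mathsf E_t[f_t(X_t)]$. The next lemma bounds how fast a single weight can fall and how fast the total weight can grow. It needs no bound on the range of the estimates.

**Lemma 4.** *If $\eta\ge1/T$, then for all $t$ and $j$,*
$$\mathsf E_t\Big[\frac1{w_t(j)}\Big]\le e^{\eta\ell_t(j)},\qquad \mathsf E_t\Big[\sum_{j'}p_t(j')w_t(j')\Big]\le e^{-\eta\bar\ell_t+6\eta^2D}.$$

Markov's inequality and Lemma 2 turn these estimates into a regret bound.

**Proposition 2.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\sum_{t=1}^Tf_t(X_t)-\min_{j\le N}\sum_{t=1}^Tf_t(a_t(j))\le16\sqrt{DT\log(3N/\delta)} .$$

### 4.2. A Fixed Number of Constraints

We next obtain polynomial running time for the following sets. We count operations on real numbers, including exponentials, logarithms, uniform draws and evaluations of the constraint functions.

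**Assumption 2.** One of the following holds.

1. $K=\Delta_m$ with $m\ge2$. In this case set $c=(1/m,\dots,1/m)$, $\rho=1/m$ and $L=1$.
2. $K=\{x\in[0,1]^m:\sum_ig_{l,i}(x_i)\le b_l\text{ for }l=1,\dots,L\}$, where $L\ge1$ and the known functions $g_{l,i}$ are convex and $1$-Lipschitz. A known point $c\in[\rho,1-\rho]^m$ satisfies each of the $L$ constraints with slack at least $\rho$.

After rescaling, the second case includes knapsack polytopes and $\ell_p$ balls. In both cases $c$ is an anchor with margin $\rho$. Let $G=\lceil2mT/\rho\rceil$.

**Lemma 5.** *Under Assumption 2, there is a cover $\mathcal N$ with $|\mathcal N|\le(G+1)^m$ and the following property. Let $\mathcal N'=(1-1/T)\mathcal N+c/T$, and let $F(y)=\sum_iF_i(y_i)$ with arbitrary tabulated $F_i$. In $(mG)^{O(L)}$ operations, one can maximize $F$ over $\mathcal N'$, sample from the distribution on $\mathcal N'$ proportional to $e^F$, and compute the mean of that distribution.*

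The factors (3) do not have this product form. We therefore use ordinary exponential weights and add enough exploration to keep the estimates bounded. The usual exploration design requires maximizing a quadratic function of the features, which Lemma 5 does not provide. We instead run a greedy determinant procedure in the manner of Wynn (1970), with a stopping rule that needs only linear maximization.

The procedure is initialized by a result of Awerbuch and Kleinberg (2008). For a compact set spanning $\mathbb R^{D'}$ and given by a linear maximization oracle, polynomially many operations and oracle calls suffice to find a *2-approximate barycentric spanner*. This is a basis chosen from the set, in which every element of the set has coordinates in $[-2,2]$.

The parameters are now
$$D_1=D\log_2(8T),\quad \Lambda_1=m\log(G+1),\quad \eta=\sqrt{\frac{\Lambda_1}{D_1T}},\quad \beta=2\eta,\quad M=\Big\lceil\frac{16D^2}{\beta^2}\Big\rceil .$$

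**Algorithm 2.** If $T<16D_1\Lambda_1$, always play $c$. Otherwise, in round $t$:

1. Let $p_t(y)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(y))$ on $\mathcal N'$, and let $\mu_t$ be its mean.
2. Find a list $Q$ of points of $\mathcal N'$ whose features form a 2-approximate barycentric spanner of $\phi_{\mu_t}(\mathcal N')$ within its span. Let $\phi(y)$ be the coordinate vector of $\phi_{\mu_t}(y)$ in this basis.
3. Draw a list $P$ of $M$ independent samples from $p_t$, with empirical distribution $\hat p$. As $Q$ grows in the next step, maintain
$$S=\sum_y\hat p(y)\phi(y)\phi(y)^\top+\beta\sum_{y\in Q}\phi(y)\phi(y)^\top .$$
4. While some $y\in\mathcal N'$ and $y'\in P\cup Q$ satisfy $|\phi(y)^\top S^{-1}\phi(y')|>1/\beta$, append to $Q$ whichever of the two has the larger value of $\phi^\top S^{-1}\phi$.
5. Let $\gamma=\beta|Q|$ and $\pi=(\hat p+\beta\sum_{y\in Q}\delta_y)/(1+\gamma)$, where $\delta_y$ is a point mass. Draw $Y_t\sim\pi$ and an independent $U_t$. Play $X_t=\mu_t+U_t(Y_t-\mu_t)$ and observe $Z_t$.
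6. Set $k(y,y')=(1+\gamma)\phi(y)^\top S^{-1}\phi(y')$ and $\hat\ell_t(y)=k(y,Y_t)Z_t$.

**Lemma 6.** *Step 4 stops with $|Q|\le D_1$. Moreover, $|k(y,y')|\le1/\eta$ for all $y\in\mathcal N'$ and all $y'$ in the support of $\pi$, and $\mathsf E_t[\sum_yp_t(y)k(y,y)]\le4D$.*

**Proposition 3.** *Let Assumptions 1 and 2 hold. Suppose that the losses are fixed in advance and that, under the conditioning in Assumption 1, $\mathsf E[e^{s\xi_t}]\le e^{s^2/2}$ for all real $s$. Then Algorithm 2 uses $(mT/\rho)^{O(L)}$ operations, and*
$$\mathsf E[R_T]\le38\sqrt{D_1\Lambda_1T}=O\big(m\sqrt T\log^2(mT/\rho)\big).$$

The three propositions give our main result.

**Theorem 1.** *Let Assumption 1 hold. There is a universal constant $C$ such that, for every compact convex $K\subset\mathbb R^m$ of dimension $d$, Algorithm 1 on the cover of Lemma 1 satisfies*
$$R_T\le C\log(mT)\sqrt{mT\big(d\log(dT)+\log(1/\delta)\big)}$$
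*with probability at least $1-\delta$. Moreover:*

1. *For every convex body $K\subset\mathbb R^d$ and every $T\ge d^2\kappa^4/64$,*
$$d\sqrt T/32\le R_T^*(K)\le C\,d\sqrt T\log^{3/2}(dT).$$
2. *For all $m,T\ge2$, $R_T^*(\Delta_m)$ equals $\min\{T,m\sqrt T\}$ up to a factor $O(\log^{3/2}(mT))$.*
3. *In the setting of Proposition 3 with fixed $L$, expected regret $\widetilde O(m\sqrt T)$ is attained in time polynomial in $m$, $T$ and $1/\rho$.*

## 5. Discussion

### 5.1. The Dependence on the Number of Terms

Proposition 2 gives regret $\widetilde O(\sqrt{mT\log N})$ against $N$ experts, and hence against any $N$ policies that map contexts to allocations. The dependence on $m$, $T$ and $\log N$ cannot be improved in general. Linear losses on $\Delta_m$ contain the $m$-armed bandit with expert advice, since one may pull an arm drawn from $X_t$ and report its loss as $Z_t$. The lower bound $\Omega(\sqrt{mT\log N/\log m})$ of Seldin and Lugosi (2016) therefore applies.

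For a fixed comparator and $m\gg d$, we do not know whether $\sqrt{mdT}$ is tight. Our lower bound in that regime is only $d\sqrt T$.

### 5.2. Other Performance Criteria

For a fixed loss, the average of the played points is within $R_T/T$ of optimal. Thus $\widetilde O(d^2/\varepsilon^2)$ noisy evaluations suffice to minimize a separable convex function to accuracy $\varepsilon$ over any convex body. Without separability, order $d^{5/2}/\varepsilon^2$ evaluations are necessary for small $\varepsilon$ (Rajaraman and Han, 2026).

To compete with a comparator that has at most $s$ constant pieces, where $s$ is known, take as experts all such sequences in a cover. There are at most $(T|\mathcal N|)^s$ of them, so the regret is $\widetilde O(\sqrt{mdsT})$.

### 5.3. Many Constraints and Interacting Coordinates

Two questions remain open. The first is whether the rate $d\sqrt T$ can be attained in polynomial time on an arbitrary convex body. Our estimated losses are not convex, so log-concave sampling does not apply directly.

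The second is whether each term may depend on two or more coordinates. A contraction smooths such a term along rays from the mean but not across them, so the proof of Lemma 3 does not extend.

## Appendix A. Table of Notations

| Notation | Meaning |
|---|---|
| $m,\ d,\ T$ | Number of terms, dimension of $K$, horizon |
| $c,\ \rho,\ K'$ | Anchor, its margin, the shrunken action set |
| $\mathcal N,\ N$ | A cover, the number of experts |
| $U,\ \bar u,\ n$ | Contraction factor, its mean, the number of averages |
| $\mu_t$ | Mean of the distribution $p_t$ |
| $\ell_t,\ \bar\ell_t,\ \hat\ell_t$ | Surrogate loss, its mean under $p_t$, its estimate |
| $\phi_\mu,\ D$ | Feature map, its dimension |
| $L,\ G$ | Number of constraints and grid resolution in Section 4.2 |

## Appendix B. Proofs

Both lower bounds follow from one testing argument, which we give first.

**Lemma 7.** *Let $0<a\le1/(8\sqrt T)$. Suppose that the functions $g_j^{+},g_j^{-}:K\to[0,\infty)$, for $j\le q$, satisfy*
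$$g_j^++g_j^-\ge2a\qquad\text{and}\qquad\Big|\sqrt{g_j^+}-\sqrt{g_j^-}\Big|\le2\sqrt a\quad\text{on }K. \tag{5}$$
*Suppose also that, for each $s\in\{+,-\}^q$, the function $f^s=\sum_jg_j^{s_j}$ vanishes somewhere on $K$. With standard Gaussian noise, every learner has expected regret at least $qaT/4$ on some $f^s$.*

*Proof.* Let $\mathsf P_s$ be the law of the interaction under $f^s$, and let $R_{s,j}=\mathsf E_s[\sum_tg_j^{s_j}(X_t)]$. The expected regret under $f^s$ is $\sum_jR_{s,j}$. Let $s'$ be $s$ with sign $j$ flipped. We claim that
$$R_{s,j}+R_{s',j}\ge aT/2. \tag{6}$$
This is clear if $R_{s,j}>aT$, so assume otherwise. By (5),
$$(g_j^+-g_j^-)^2\le4a\Big(2\sqrt{g_j^{s_j}}+2\sqrt a\Big)^2\le32a\,(g_j^{s_j}+a).$$
The chain rule for relative entropy gives
$$\mathrm{KL}(\mathsf P_s\|\mathsf P_{s'})=\tfrac12\mathsf E_s\Big[\sum_t(g_j^+-g_j^-)^2(X_t)\Big]\le16a(R_{s,j}+aT)\le32a^2T\le\tfrac12 .$$
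By Pinsker's inequality, the two laws are within $1/2$ in total variation.

Let $F\in[0,1]$ be the fraction of rounds in which $g_j^{s_j}(X_t)\ge a$. In every other round, $g_j^{s'_j}(X_t)\ge a$. Hence
$$R_{s,j}+R_{s',j}\ge aT\big(\mathsf E_s[F]+1-\mathsf E_{s'}[F]\big)\ge aT/2.$$
Summing (6) over $j$ and averaging over $s$ proves the lemma. ∎

*Proof of Proposition 1.* For part 1, let $\Gamma$ be the diameter of $K$. Let $x_0$ be the center of an inscribed ball of radius $\Gamma/\kappa$, and let $v_1,\dots,v_d$ be an orthonormal basis of the span of $K-x_0$. Put $a=1/(8\sqrt T)$, $h=\Gamma\sqrt a$ and
$$g_j^\pm(x)=\Gamma^{-2}\big(\langle x-x_0,v_j\rangle\mp h\big)^2,\qquad j\le d .$$
Both conditions in (5) hold. On $K$ we have $f^s(x)=\Gamma^{-2}\|x-x^s\|_2^2$, where $x^s=x_0+h\sum_js_jv_j$. This function is a sum of convex functions of the individual coordinates. The condition on $T$ gives $h\sqrt d\le\Gamma/\kappa$, so $x^s\in K$ and $0\le f^s\le1$. Lemma 7 yields $d\sqrt T/32$.

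For part 2, let $H(u)=u^2$ for $|u|\le1$ and $H(u)=2|u|-1$ otherwise. This function is even and convex, $\sqrt H$ is $1$-Lipschitz, and $H(u)\le2|u|$. Put $q=\lfloor m/2\rfloor$, $a=\min\{1/(4m),1/(8\sqrt T)\}$, $h=\sqrt{4ma}\le1$ and
$$g_j^\pm(x)=\frac1{4m}H(mx_j-1\mp h),\qquad j\le q .$$
The first condition in (5) follows from $H(h-u)+H(h+u)\ge2h^2$, and the second from the Lipschitz property. Moreover,
$$f^s(x)\le\frac1{2m}\sum_{j\le q}(mx_j+2)\le1.$$
The function $f^s$ vanishes when $x_j=(1+s_jh)/m$ for all $j\le q$. These values are nonnegative and sum to at most one, and the remaining mass can be put on coordinate $m$. Since $q\ge m/3$, Lemma 7 gives the claim. ∎

*Proof of Lemma 1.* The definition of a cover is affinely invariant. By John's theorem, we may assume that $\mathbb B\subset K\subset d\,\mathbb B$, where $\mathbb B$ is the unit ball of $\mathbb R^d$. Let $\mathcal N$ be a maximal $1/T$-separated subset of $K$. Comparing volumes gives $|\mathcal N|\le(1+2dT)^d$. For $x\in K$, the point $(1-1/T)x$ lies in $K$. Some point of $\mathcal N$ therefore lies in $(1-1/T)x+\mathbb B/T\subset(1-1/T)x+K/T$. ∎

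*Proof of Lemma 2.* If $Y\sim p$ is independent of $U$, then $\mu+U(Y-\mu)$ has mean $\mu$. Jensen's inequality gives $f(\mu)\le\bar\ell$. By convexity,
$$\ell(y)\le(1-\bar u)f(\mu)+\bar uf(y)\le(1-\bar u)\bar\ell+\bar uf(y),$$
which rearranges to the claim. ∎

*Proof of Lemma 3.* We first bound each term up to an affine function. Fix $i$, and choose $x,x'\in K$ whose $i$th coordinates are the endpoints of $I_i$. For $s\in[0,1]$,
$$\sum_{j=1}^m\Big[(1-s)f_j(x_j)+sf_j(x_j')-f_j\big((1-s)x_j+sx'_j\big)\Big]=(1-s)f(x)+sf(x')-f\big((1-s)x+sx'\big)\le1 .$$
Every bracket is nonnegative, so the $i$th lies in $[0,1]$. Let $\lambda_i$ be the affine function that agrees with $f_i$ at the endpoints of $I_i$. Then $\psi_i=f_i-\lambda_i$ is convex and takes values in $[-1,0]$. Writing $\lambda_i'$ for the slope of $\lambda_i$, we have
$$\ell(y)=f(\mu)+\bar u\sum_i\lambda_i'\cdot(y_i-\mu_i)+\sum_ih_i(y_i-\mu_i),\qquad h_i(z)=\mathsf E[\psi_i(\mu_i+Uz)]-\psi_i(\mu_i).$$
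The first two terms lie in the span of the features. It remains to approximate each $h_i$ within $1/(mT)$ by the features (2) of coordinate $i$.

Let $r=\rho/T$. By the definition of the anchor, $[y_i-r,y_i+r]\subset I_i$ for every $y\in K'$, and in particular for $y=\mu$. For $0\le z\le r$ and $\sigma=\pm1$, convexity gives
$$\psi_i(\mu_i+\sigma z)-\psi_i(\mu_i)\le\frac zr\big(\psi_i(\mu_i+\sigma r)-\psi_i(\mu_i)\big)\le\frac zr .$$
The left-hand sides for the two signs have a nonnegative sum, so each is also at least $-z/r$. Since $0<U\le1$, it follows that $|h_i(z)|\le|z|/r$ for $|z|\le r$.

If $|z|\le e^{-B/6}$, then $|z|\le r/(mT)$ and so $|h_i(z)|\le1/(mT)$. All the features (2) of coordinate $i$ vanish in this range, so the required accuracy holds there. For every other $z$ with $|z|\le1$, the number $\log|z|$ lies in exactly one cell $C_b$.

Fix a sign $\sigma$, and let $\bar s$ be such that $\mu_i+\sigma e^{\bar s}$ is an endpoint of $I_i$. For $s<\bar s$, define
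$$g(s)=\psi_i(\mu_i+\sigma e^s)-\psi_i(\mu_i).$$
Points of $K'$ involve only values $s<\bar s$. On this half-line $g$ is continuous and $|g|\le1$. Define the commuting operators
$$(Ag)(s)=n\int_{s-1/n}^sg(v)\,dv,\qquad(\nabla g)(s)=g(s)-g(s-1/n).$$
By (1), $h_i(\sigma e^s)=(A^ng)(s)$. Since $(Ag)'=n\nabla g$, the function $A^ng$ is $n$ times continuously differentiable, and
$$\big|(A^ng)^{(n)}\big|=n^n|\nabla^ng|\le(2n)^n .$$
Each nonempty interval $C_b\cap(-\infty,\bar s)$ has length at most $1/6$. On it, the Taylor polynomial of $A^ng$ of degree $n-1$ at the midpoint has error at most
$$\frac{(2n)^n}{n!}\,12^{-n}\le(e/6)^n\le2^{-n}\le\frac1{mT},$$
where we used $n!\ge(n/e)^n$. We take the coefficients of this polynomial as the entries of $\theta$ for the features indexed by $(i,\sigma,b)$. Adding the errors of the $m$ coordinates gives $1/T$. ∎

*Proof of Lemma 4.* We drop the index $t$ except in $\mathsf E_t$ and $j_t$. All $p(j)$ are positive, so every $\phi(j)$ lies in the range of $S$. Therefore
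$$\sum_{j'}p(j')k(j,j')\phi(j')=\phi(j),\qquad\sum_{j'}p(j')k(j,j')^2=k(j,j),\qquad\sum_jp(j)k(j,j)\le D. \tag{7}$$
One feature is constant, so the first identity gives $\sum_{j'}p(j')k(j,j')=1$. The second identity and the Cauchy–Schwarz inequality then give $k(j,j)\ge1$. By Assumption 1,
$$\mathsf E_t[Z\mid j_t]=\ell(j_t),\qquad \mathsf E_t[Z^2\mid j_t]\le2.$$

Fix $j$, and write $z=\eta\hat\ell(j)$ and $v=2\eta^2k(j,j)$. By (7), $\mathsf E_t[z^2]\le v$. Lemma 3 gives $\ell(j')=\langle\theta,\phi(j')\rangle+\epsilon(j')$ with $|\epsilon(j')|\le1/T\le\eta$. Hence
$$\mathsf E_t[z]=\eta\langle\theta,\phi(j)\rangle+\eta\sum_{j'}p(j')k(j,j')\epsilon(j')\le\eta\ell(j)+\eta^2\big(1+\sqrt{k(j,j)}\big)\le\eta\ell(j)+v .$$
Put $\alpha=1+2v$, so that $w(j)=\alpha-z+z^2>0$. Since $\alpha\ge1$,
$$(\alpha-z+z^2)(\alpha+z+z^2)=\alpha^2+(2\alpha-1)z^2+z^4\ge\alpha^2 .$$
Using $\alpha^2\ge1+4v$ and $\ell(j)\ge0$, we obtain
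$$\mathsf E_t\Big[\frac1{w(j)}\Big]\le\frac{\alpha+\mathsf E_t[z]+\mathsf E_t[z^2]}{\alpha^2}\le\frac{1+4v+\eta\ell(j)}{1+4v}\le1+\eta\ell(j)\le e^{\eta\ell(j)} .$$

For the second claim, (7) and the symmetry of $k$ give
$$\sum_jp(j)w(j)\le1-\eta Z+\eta^2Z^2k(j_t,j_t)+4\eta^2D .$$
The expectation of the right-hand side is at most $1-\eta\bar\ell+6\eta^2D\le e^{-\eta\bar\ell+6\eta^2D}$. ∎

*Proof of Proposition 2.* Note that $\Lambda>1$. If $\eta<1/T$, then $T<3D$, and the trivial bound $T\le\sqrt{3DT}$ suffices.

Otherwise, let $\bar w_t=\sum_jp_t(j)w_t(j)$, so that $\sum_jW_{T+1}(j)=N\prod_t\bar w_t$. By Lemma 4 and the tower property, each of the nonnegative variables
$$\prod_t\frac{e^{-\eta\ell_t(j)}}{w_t(j)}\quad(j\le N),\qquad\qquad\prod_t\bar w_t\,e^{\eta\bar\ell_t-6\eta^2D}$$
has expectation at most one. By Markov's inequality, with probability at least $1-2\delta/3$, the first $N$ variables are at most $3N/\delta$ and the last is at most $3/\delta$. On this event, for every $j$,
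$$-\eta\sum_t\ell_t(j)-\Lambda\le\log W_{T+1}(j)\le\Lambda-\eta\sum_t\bar\ell_t+6\eta^2DT .$$
Thus
$$\sum_t\big(\bar\ell_t-\ell_t(j)\big)\le2\Lambda/\eta+6\eta DT=4\sqrt{3DT\Lambda}.$$
Summing Lemma 2 over $t$ and using $\bar u>1/2$, we get
$$\sum_t\big(\bar\ell_t-f_t(y_t(j))\big)\le8\sqrt{3DT\Lambda}.$$
Convexity gives $f_t(y_t(j))\le f_t(a_t(j))+1/T$. By the Azuma–Hoeffding inequality, $\sum_t(f_t(X_t)-\bar\ell_t)\le\sqrt{T\Lambda/2}$ with probability at least $1-\delta/3$. On the intersection of the two events, the regret against every expert is at most
$$8\sqrt{3DT\Lambda}+\sqrt{T\Lambda/2}+1\le16\sqrt{DT\Lambda}.\qquad ∎$$

*Proof of Lemma 5.* For the simplex, let $\mathcal N=\Delta_m\cap G^{-1}\mathbb Z^m$. Given $x\in\Delta_m$, round each coordinate of $(1-1/T)x$ up to a multiple of $1/G$. The sum is at most $1-1/T+m/G\le1$. Adding the remaining mass to one coordinate gives $y\in\mathcal N$ with $y-(1-1/T)x\in\Delta_m/T$.

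In the second case of Assumption 2, let
$$\mathcal N=\Big\{y\in\{0,1/G,\dots,1\}^m:\ \sum_i\lceil G\,g_{l,i}(y_i)\rceil\le Gb_l\ \text{ for all }l\Big\}\subset K .$$
Given $x\in K$, the point $x'=(1-1/T)x+c/T$ has slack at least $\rho/T$ in each constraint. Let $y$ be a nearest grid point to $x'$. Then
$$G^{-1}\sum_i\lceil G\,g_{l,i}(y_i)\rceil\le b_l-\rho/T+2m/G\le b_l,$$
so $y\in\mathcal N$. Moreover, $y=(1-1/T)x+z/T$ with $z=c+T(y-x')$. Since $\|z-c\|_1\le mT/G\le\rho$, we have $z\in K$. Thus $\mathcal N$ is a cover in both cases.

Membership in $\mathcal N$ is determined by $L$ integer sums with one term for each coordinate. For the simplex, the single sum is $\sum_iGy_i$. Each term ranges over at most $G+2$ consecutive integers. Build a layered graph whose nodes in layer $i$ are the vectors of partial sums over the first $i$ coordinates. It has one edge for each choice of the next coordinate, and only the feasible terminal nodes are kept. This graph has size $(mG)^{O(L)}$, and its complete paths correspond bijectively to the points of $\mathcal N'$.

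The function $F$ is additive along paths, so maximizing it is a longest-path computation. Forward and backward sums of products of the edge weights $e^{F_i}$ give the coordinate marginals, and hence the mean. They also give the transition probabilities for sampling a path. ∎

*Proof of Lemma 6.* The condition $T\ge16D_1\Lambda_1$ implies $\eta\ge1/T$ and $\beta(D_1+1)\le4\eta D_1\le1$. Let $D'\le D$ be the dimension of $\phi$. The initial members of $Q$ have the standard basis vectors as features, so $S\succeq\beta I$ throughout. Also, $\|\phi(y)\|_2^2\le4D'$ for all $y\in\mathcal N'$.

By the Cauchy–Schwarz inequality, each appended point has $\phi^\top S^{-1}\phi>1/\beta$, so it at least doubles $\det S$. Suppose that $|Q|\le D_1$ before the $\nu$th addition, which is true for $\nu=1$. After that addition, $\beta|Q|\le1$ and hence $\operatorname{tr}S\le8D'$. Therefore
$$2^\nu\beta^{D'}\le\det S\le8^{D'} .$$
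Since $\beta\ge2/T$, this gives $\nu\le D\log_2(4T)$, and so $|Q|\le D+\nu\le D_1$. By induction, $|Q|$ never exceeds $D_1$, and the loop stops. At that point $\gamma\le1$, and the stopping rule gives $|k(y,y')|\le2/\beta=1/\eta$.

Let $S_p$ and $S_{\hat p}$ be the second-moment matrices of $\phi$ under $p_t$ and $\hat p$. Since $S\succeq S_{\hat p}$ and $S\succeq\beta I$,
$$\sum_yp_t(y)k(y,y)\le2\operatorname{tr}(S^{-1}S_p)\le2D+\frac{2D}{\beta}\|S_p-S_{\hat p}\|_F .$$
The basis is chosen before the samples are drawn, so $\mathsf E_t\|S_p-S_{\hat p}\|_F^2\le16D^2/M\le\beta^2$. The last claim follows. ∎

*Proof of Proposition 3.* Every linear function of the features is a sum of functions of single coordinates. In particular, this holds for each $\hat\ell_s$. Lemma 5 therefore implements Steps 1 and 3 and provides a linear maximization oracle over the features.

The span needed in Step 2 is found with at most $2D(D+1)$ oracle calls. To extend the current span, maximize and minimize along a basis of its orthogonal complement, and stop when all these values are zero. Each test in Step 4 takes two calls for each member of $P\cup Q$. Since $M\le4D^2T^2+1$ and $|Q|\le D_1$, the running time is as stated.

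If $T<16D_1\Lambda_1$, the regret is at most $T\le4\sqrt{D_1\Lambda_1T}$. Assume the contrary. Let $\ell_t$ be the surrogate (4) for $f_t$ and $\mu_t$, and let $\bar\ell_t=\sum_yp_t(y)\ell_t(y)$. Let $\mathsf E_t'$ condition also on the list $P$, and put
$$\tilde\ell_t(y)=\mathsf E'_t[\hat\ell_t(y)]=\sum_{y'}\pi(y')k(y,y')\ell_t(y').$$
The second-moment matrix of $\phi$ under $\pi$ is $S/(1+\gamma)$, so $\sum_{y'}\pi(y')k(y,y')\phi(y')=\phi(y)$. Lemmas 3 and 6 then give
$$|\tilde\ell_t(y)-\ell_t(y)|\le\frac{1+1/\eta}{T}\le\frac2{\eta T}\qquad\text{for all }y\in\mathcal N'. \tag{8}$$

Fix $y$ and let $s=\eta k(y,Y_t)\in[-1,1]$. We use the noise assumption and the inequality $e^u\le1+u+u^2$, valid for $u\le3/2$. Conditionally on all the learner's draws in round $t$,
$$\mathsf E\big[e^{-sZ_t}\big]\le e^{-sf_t(X_t)+s^2/2}\le1-sf_t(X_t)+3s^2 .$$
Since $\mathsf E'_t[s^2]=\eta^2k(y,y)$ and $\log x\le x-1$, we obtain
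$$\mathsf E'_t\Big[\log\sum_yp_t(y)e^{-\eta\hat\ell_t(y)}\Big]\le-\eta\sum_yp_t(y)\tilde\ell_t(y)+3\eta^2\sum_yp_t(y)k(y,y). \tag{9}$$
For any fixed $y^*\in\mathcal N'$, the logarithms telescope:
$$\sum_t\log\sum_yp_t(y)e^{-\eta\hat\ell_t(y)}=\log\Big(\frac1{|\mathcal N'|}\sum_ye^{-\eta\sum_t\hat\ell_t(y)}\Big)\ge-\eta\sum_t\hat\ell_t(y^*)-\Lambda_1 .$$
Taking expectations and applying (8), (9) and Lemma 6 yields
$$\mathsf E\Big[\sum_t\big(\bar\ell_t-\ell_t(y^*)\big)\Big]\le\frac{\Lambda_1+4}{\eta}+12\eta DT\le17\sqrt{D_1\Lambda_1T}.$$
By Lemma 2, $\mathsf E[\sum_t(\bar\ell_t-f_t(y^*))]\le34\sqrt{D_1\Lambda_1T}$.

It remains to account for the exploration and the cover. We have
$$\mathsf E'_t[f_t(X_t)]=\sum_y\pi(y)\ell_t(y)\le\sum_y\hat p(y)\ell_t(y)+\gamma,$$
so $\mathsf E_t[f_t(X_t)]\le\bar\ell_t+2\eta D_1$. Because the losses are fixed in advance, there is a deterministic $y^*\in\mathcal N'$ with $\sum_tf_t(y^*)\le\inf_{x\in K}\sum_tf_t(x)+2$. Altogether,
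$$\mathsf E[R_T]\le34\sqrt{D_1\Lambda_1T}+2\eta D_1T+2\le38\sqrt{D_1\Lambda_1T}.\qquad ∎$$

*Proof of Theorem 1.* Normalize as in Section 2.1, so that $\rho=1/(2m)$ and $D=O(m\log^2(mT))$. Apply Proposition 2 to the constant experts given by Lemma 1, for which $\log N\le d\log(3dT)$. Passing from the cover to $K$ adds at most one, which proves the high-probability bound.

Taking $\delta=1/T$ and using $R_T\le T$ gives
$$\mathsf E[R_T]=O\big(\min\{T,\ \sqrt{mdT}\log^{3/2}(mT)\}\big).$$
Together with Proposition 1, this proves parts 1 and 2. Part 3 is Proposition 3. ∎
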